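# Hypernetwork Aggregation with Unbounded Jacobians: Convergence for Every Smooth Hypernetwork and Optimal Sample Complexity under Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized personalized federated learning saves bandwidth when clients exchange a small hypernetwork that generates their shared weights. The $O(1/\sqrt T)$ guarantee for this method, DFedHP, requires a globally bounded hypernetwork Jacobian, which its own two-layer architecture does not have. We remove the requirement with DFedHP-S, which rescales and clips local steps and sends the same messages.

Suppose that the losses are smooth and bounded below in the generated weights, with bounded variance and gradient diversity, and that clients start from common shared parameters. For every $C^2$ hypernetwork we prove an $O(1/\sqrt T)$ rate, with gradients normalized by a local curvature bound instead of a global one. The bound does not depend on the hypernetwork. It holds in expectation for Lipschitz losses, and otherwise outside an event of prescribed small probability.

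If the Jacobian and Hessian of the hypernetwork grow with degrees at most $q>0$ and $2q-1$, then $O(\varepsilon^{-4-4q})$ stochastic weight gradients give an unnormalized gradient of norm $\varepsilon$ with constant probability. This is optimal over that class for all randomized algorithms, for small $\varepsilon$ and unrestricted dimension. For the bilinear hypernetwork, $\varepsilon^{-8}$ is optimal up to logarithms if the returned point must have a bounded loss gap.

## 1 Introduction

Personalized federated learning (PFL) fits a separate model to each client while sharing part of the parameters [Pillutla et al., 2022]. Decentralized PFL replaces the server by exchanges between neighbors. To shrink these exchanges, Li et al. [2025] proposed DFedHP. It generates the shared weights as $h(\varphi,z)$ and transmits only the hypernetwork parameters $\varphi$ and the embeddings $z$. Their main theorem bounds the average of

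$$\frac{\|\nabla_\varphi F\|^2}{L_\varphi}+\frac{\|\nabla_zF\|^2}{L_z}+\frac1{nL_v}\sum_i\|\nabla_vF_i\|^2 \tag{1}$$

over $T$ rounds by $O\big(1/((1-\lambda)^2\sqrt T)\big)$, where $1-\lambda$ is the spectral gap.

However, that theorem needs global constants $L_\varphi,L_z$ and a global bound on the Jacobian of $h$. For two linear layers with a non-constant activation, $h=W_2\,\alpha(W_1Z)$, the derivative in $W_1$ is linear in $W_2$ and therefore unbounded. Curvature, noise and client heterogeneity are all amplified by this Jacobian. Standard relaxations do not close the gap. For example, $(\varphi z-1)^2$ has zero value, zero gradient and unbounded Hessian along $\varphi z=1$.

We therefore let the constants in (1) depend on the current parameters, and let each client scale its steps accordingly. This creates a new difficulty: clients use different scales, so their average step is biased, and the norm that measures their disagreement keeps changing. We show that clipping at a level set by the mixing time keeps all scales comparable on every sample path, at only a lower-order cost.

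We make three contributions.

- **Every smooth hypernetwork.** Under assumptions on the losses alone (Assumption 4), the local form of (1) converges at rate $O(1/\sqrt T)$ for every $C^2$ hypernetwork. For non-Lipschitz losses an event of small probability is excluded. The leading term is free of the topology and the heterogeneity, and its shared part has linear speedup (Theorems 1 and 2).
- **Unnormalized gradients.** Under growth of degree $q$, and with enough personal steps, the method finds an $\varepsilon$-stationary point with probability $3/4$ from $O(\varepsilon^{-4-4q})$ stochastic weight gradients (Theorem 3 and Corollary 1).
- **Lower bounds.** For small $\varepsilon$ and high dimension, no randomized algorithm improves this count over the class, even if it knows $h$ and pools all clients. For the bilinear architecture we prove a bound that matches up to logarithms, for outputs with bounded loss gap (Theorem 4).

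## 2 Related Work

**Decentralized Federated Learning.** Koloskova et al. [2020] analyze gossip SGD with local steps, and our consensus recursion follows their pattern. Yuan et al. [2022] obtain nearly optimal dependence on the network. Both assume global smoothness. Luo et al. [2025] treat $(L_0,L_1)$-smoothness, which the example above violates. Clipping is a standard tool for relaxed smoothness [Zhang et al., 2020] and for heavy tails in decentralized SGD [Armacki et al., 2026].

**Personalized Federated Learning.** Alternating shared and personal updates were analyzed by Pillutla et al. [2022], and without a server by Shi et al. [2023] and Xiong et al. [2024]. With a server, Chen et al. [2023] prove the leading term $\sqrt{L\Delta(\sigma_u^2/n+\sigma_v^2)/(KT)}$. These results need global constants in the trained parameters. We obtain a leading term of this form when no such constants exist.

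**Hypernetworks and Factorized Models.** Hypernetworks [Ha et al., 2016] were brought to PFL by Shamsian et al. [2021]. The bilinear case is the parametrization of low-rank adaptation. For it, Mu and Klabjan [2025] analyze gradient descent without bounded factors, and Wang et al. [2026] obtain $O(\varepsilon^{-8})$ stochastic gradients on one machine. Fazla et al. [2026] show that quadratically growing variance alone raises the complexity to $\varepsilon^{-6}$. We cover all growth degrees, with gossip and personal blocks. Our lower bounds are reductions to Arjevani et al. [2023].

Several of our tools are borrowed. The matrix scale is a damped Gauss–Newton metric, related to ScaledGD [Tong et al., 2021]. Slowly varying local norms are familiar from self-concordance [Nesterov and Nemirovskii, 1994]. Bregman methods use related geometries for polynomial growth, on one machine [Davis et al., 2018; Zhang, 2024] and on networks [Qiu et al., 2026]. The radius $\Delta/\varepsilon$ in Theorem 3 is the one suggested by the variational principle of Ekeland [1974].

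## 3 Methodology

### 3.1 Problem Setup

Client $i\in\{1,\dots,n\}$ has a loss $F_i(\theta,v_i)$ in the generated weights $\theta$ and its personal parameters $v_i$. With $u=(\varphi,z)$ and $V=(v_1,\dots,v_n)$, the problem is

$$\min_{u,V}\ f(u,V)=\frac1n\sum_{i=1}^nf_i(u,v_i),\qquad f_i(u,v)=F_i(h(u),v).\tag{2}$$

The $f_i$ are continuously differentiable and $f\ge F^*$. All clients start from the same $u^0$, and $\Delta>0$ satisfies $f(u^0,V^0)-F^*\le\Delta$. We write $J=(J_\varphi,J_z)$ for the Jacobian of $h$. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Mixing Matrix).** The matrix $W$ is symmetric, nonnegative and doubly stochastic. With $\Pi=\mathbf 1\mathbf 1^\top/n$, it satisfies $\lambda=\|W-\Pi\|<1$. Put $p=1-\lambda$ and $m=\lceil\log(4n)/p\rceil$.

### 3.2 DFedHP-S Algorithm

**Definition 2 (Scale).** A scale is a field of positive definite matrices $M(u)=\mathrm{diag}(M_\varphi(u),M_z(u))$. It defines the norms $\|a\|_u=\|M(u)^{1/2}a\|$ and $\|g\|_u^*=\|M(u)^{-1/2}g\|$. It has radius $\rho\in(0,\infty]$ if

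$$r:=\|u'-u\|_u/\rho\le1\quad\Longrightarrow\quad e^{-r}\|a\|_u\le\|a\|_{u'}\le e^r\|a\|_u\ \text{ for all }a.\tag{3}$$

We extend both norms to the personal block using $M_v=L_vI$, and pad block vectors with zeros. Constant scales have $\rho=\infty$. In that case every quotient by $\rho$, or by $\tau$ below, is read as zero.

**Algorithm 1 (DFedHP-S).** The inputs are a scale of radius $\rho$, a step size $\eta$, and integers $K_v,K_\varphi,K_z\ge1$. Set $\tau=\rho/(2000\,\eta m)$. In each round $t=0,\dots,T-1$, client $i$ does the following.

1. Repeat $K_v$ times: draw a stochastic gradient $\hat g$ of $f_i$ in $v$, and set $v_i\leftarrow v_i-\eta\hat g/(K_vL_v)$.
2. For $b=\varphi$ and then $b=z$, repeat $K_b$ times: draw a stochastic gradient $\hat g$ in block $b$, and set
$$u_i\leftarrow u_i-\frac{\eta}{K_b}\min\Big\{1,\frac{\tau}{\|\hat g\|^*_{u_i}}\Big\}M(u_i)^{-1}\hat g.$$
3. Set $u_i\leftarrow\sum_jW_{ij}u_j$.

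For the constant scale $\mathrm{diag}(L_\varphi I,L_zI)$ this is DFedHP. For every scale, the messages are those of DFedHP.

## 4 Theoretical Analysis

We first prove convergence relative to a scale, and then construct a scale for any smooth hypernetwork. Proofs are in the Appendix.

Fix $B\in[\Delta,\infty]$, and call $(u,V)$ *admissible* if $f(u,V)-F^*\le B$.

**Assumption 1 (Local Smoothness).** Each $\nabla_vf_i$ is $L_v$-Lipschitz in $v$. There is $\ell\ge1$ such that, for admissible $(u,V)$, all $i$ and all shared displacements with $\|a\|_u\le\rho$:

- $\|\nabla f_i(u+a,v_i)-\nabla f_i(u,v_i)\|_u^*\le\ell\|a\|_u$, where the gradient includes all three blocks;
- if $a$ lies in one block $b$, then $\|\nabla_bf_i(u+a,v_i)-\nabla_bf_i(u,v_i)\|_u^*\le\|a\|_u$.

**Assumption 2 (Local Variance).** Stochastic gradients are unbiased and use fresh independent samples. In block $b\in\{\varphi,z,v\}$ they satisfy $\mathbb E(\|\hat g-\nabla_bf_i(u,v)\|_u^*)^2\le s_b^2$.

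**Assumption 3 (Local Diversity).** At admissible points,
$$\frac1n\sum_i\big(\|\nabla_uf_i(u,v_i)-\nabla_uf(u,V)\|_u^*\big)^2\le\delta^2.$$
If $\rho<\infty$, then also $\|\nabla_uf(u,V)\|_u^*\le G$ at these points.

Let $\bar u^t$ be the average of the $u_i^t$ at the start of round $t$. The local form of (1), evaluated at the same points as in Li et al. [2025], is

$$\mathcal G^t=\big(\|\nabla_uf(\bar u^t,V^{t+1})\|^*_{\bar u^t}\big)^2+\frac1{nL_v}\sum_i\|\nabla_vf_i(u_i^t,v_i^t)\|^2.$$

Define
$$S_u=\frac{s_\varphi^2}{K_\varphi}+\frac{s_z^2}{K_z},\qquad S=\frac{S_u}n+\frac{s_v^2}{K_v},\qquad\Lambda=\ell+\frac{G+\delta}\rho,$$
$$D^2=\Lambda^2\Big(\frac{\delta^2}{p^2}+\frac{S_u}p\Big)+\frac{m^2(s_\varphi^2+s_z^2+\delta^2)^2}{\rho^2}.$$

Let $\Omega$ be the event that $(\bar u,V)$ is admissible after every local step. It always occurs if $B=\infty$.

**Theorem 1 (Convergence of DFedHP-S).** *Let Assumptions 1–3 hold and $0<\eta\le c/(m\Lambda^2)$. Put $A=\Delta/(\eta T)+\eta S+\eta^2D^2$. Then*
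$$\frac1T\sum_{t<T}\mathbb E[\mathbf 1_\Omega\mathcal G^t]\le CA,\qquad\mathbb P(\Omega^c)\le\frac{C\eta TA}B.$$
*In particular, the choice*
$$\eta=\min\Big\{\frac c{m\Lambda^2},\ \sqrt{\frac\Delta{ST}},\ \Big(\frac\Delta{D^2T}\Big)^{1/3}\Big\}\tag{4}$$
*gives $\mathbb P(\Omega^c)\le C\Delta/B$ and*
$$\frac1T\sum_{t<T}\mathbb E[\mathbf 1_\Omega\mathcal G^t]\le C\left(\sqrt{\frac{\Delta S}T}+\Big(\frac{\Delta D}T\Big)^{2/3}+\frac{m\Lambda^2\Delta}T\right).\tag{5}$$

**Remark 1 (The Original Setting).** Take the constant scale, $B=\infty$, $s_b^2=\sigma_b^2/L_b$ and $\delta^2=\delta_\varphi^2/L_\varphi+\delta_z^2/L_z$. Our assumptions then follow from those of Li et al. [2025], given independent unbiased samples and a finite $\varphi$–$z$ coupling constant, which they do not list. At their step size $\eta=1/\sqrt T$, and for $T\ge Cm^2\ell^4$, the bound is $O((\Delta+S)/\sqrt T+D^2/T)$. Topology, diversity and coupling thus move from order $T^{-1/2}$ to order $T^{-1}$. This special case is in line with Koloskova et al. [2020] and Chen et al. [2023]. Our main gain is the variable scale.

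**Assumption 4 (Conditions on the Losses Only).**

- $\nabla_\theta F_i$ is $L_h$-Lipschitz in $\theta$. The gradient $\nabla_vF_i$ is $L_v$-Lipschitz in $v$ and $\chi\sqrt{L_hL_v}$-Lipschitz in $\theta$.
- For all $\theta,V$, the average $F(\theta,V)=\frac1n\sum_iF_i(\theta,v_i)$ is at least $F^*$, and $\frac1n\sum_i\|\nabla_\theta F_i-\nabla_\theta F\|^2\le\delta_h^2$.
- Stochastic gradients in $\theta$ and $v$ are unbiased, use independent samples, and have variances at most $\sigma_h^2$ and $\sigma_v^2$. Gradients in $u$ are obtained by the chain rule.

Let $Q>0$ bound every $\|\nabla_\theta F_i\|$ at admissible points. For finite $B$, smoothness and diversity give such a bound, namely $Q=\sqrt{2L_hB}+\sqrt n\,\delta_h$. For losses that are $Q$-Lipschitz in $\theta$, we may take $B=\infty$.

Fix any $L_0>0$ and define
$$\frac1{\kappa(u)}=\inf_{u'}\left\{\frac1{\sqrt{L_0+Q\|\nabla^2h(u')\|}}+\frac{\sqrt{L_h}}Q\|u'-u\|\right\},$$
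$$M_b(u)=16\big(L_hJ_b(u)^\top J_b(u)+\kappa(u)^2I\big).\tag{6}$$

Splitting the infimum at $\|u'-u\|=1$ shows that the damping is finite and local:
$$\kappa(u)^2\le\max\Big\{Q^2/L_h,\ L_0+Q\sup_{\|u'-u\|\le1}\|\nabla^2h(u')\|\Big\}.\tag{7}$$

**Theorem 2 (Every Smooth Hypernetwork).** *Let Assumption 4 hold and let $h$ be any $C^2$ map. The scale (6) and its isotropic version $\|M(u)\|I$ both have radius $\rho=Q/(2\sqrt{L_h})$. Both satisfy Assumptions 1–3 with*
$$\ell=1+\chi,\quad s_\varphi^2=s_z^2=\frac{\sigma_h^2}{L_h},\quad s_v^2=\frac{\sigma_v^2}{L_v},\quad\delta^2=\frac{\delta_h^2}{L_h},\quad G=2\rho.$$
*Hence (5) holds with a right side that does not depend on $h$. For $K_\varphi=K_z=K$, its leading term is*
$$C\sqrt{\frac\Delta T\Big(\frac{\sigma_h^2}{nKL_h}+\frac{\sigma_v^2}{K_vL_v}\Big)}.$$

**Remark 2 (What Is Measured).** Under (6), $\mathcal G^t$ also controls the gradient in the generated weights. Project $\nabla_\theta F$ onto the left singular directions of $J_b$ with singular value at least $\kappa/\sqrt{L_h}$. The squared norm of this projection is at most $32L_h\mathcal G^t$, however ill-conditioned $J_b$ is.

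We next turn to the unnormalized quantity
$$\mathcal E^t=\|\nabla_uf(\bar u^t,V^{t+1})\|^2+\frac1n\sum_i\|\nabla_vf_i(u_i^t,v_i^t)\|^2.$$

**Theorem 3 (Unnormalized Stationarity).** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold for a scale $\mathcal L(u)I$ with $\mathcal L\ge L_v$. Let $B\ge C_0\Delta$, and choose $\eta$ by (4). For $\varepsilon>0$, put $R=C_0\Delta/\varepsilon$ and $\mathcal L_R=\sup_{\|u-u^0\|\le R}\mathcal L(u)$. If*
$$\eta T\ge\max\{1,\ C_0\Delta\mathcal L_R/\varepsilon^2\},$$
*then with probability at least $3/4$ the event $\Omega$ occurs and $\min_{t<T}\mathcal E^t\le\varepsilon^2$.*

Say that a $C^2$ hypernetwork has *growth* $(q,\gamma)$, with $q,\gamma>0$, if
$$\|J(u)\|\le\gamma(1+\|u\|)^q,\qquad\|\nabla^2h(u)\|\le\gamma(1+\|u\|)^{2q-1}.$$
The matrix product $h=\varphi z$ has growth $(1,1)$. By the chain rule, $W_2\,\alpha(W_1Z)$ has $q=2$ whenever $\alpha$ is $C^2$ with bounded $\alpha'$ and $\alpha''$. Examples are softplus, GELU and tanh.

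**Corollary 1 (Sample Complexity).** *Let Assumption 4 hold with $\sigma_h>0$, and let $h$ have growth $(q,\gamma)$. Use the isotropic scale with $L_0=L_v$ and $B=C_0\Delta$. Take $K_\varphi=K_z=K$, and take $K_v$ so that $\sigma_v^2/(K_vL_v)\le\sigma_h^2/(nKL_h)$. For sufficiently small $\varepsilon$, the conclusion of Theorem 3 holds after*
$$2nKT\le C_q\,\frac{\gamma^4L_h\Delta\sigma_h^2}{\varepsilon^4}\Big(\frac\Delta\varepsilon\Big)^{4q}\tag{8}$$
*stochastic weight gradients in total. The threshold on $\varepsilon$ depends on the stated parameters, the network and $\|u^0\|$, but not on the dimension.*

For the lower bounds, an *$N$-call algorithm* is any randomized procedure that knows $h$, requests at most $N$ stochastic weight gradients from any clients at any weights, and lists at most $N$ candidate points.

**Theorem 4 (Lower Bounds).** *Fix $L_h,\Delta,\sigma_h>0$. In each case below, for sufficiently small $\varepsilon$, there are a hypernetwork and a starting point with the following property. For every $N$-call algorithm there is an instance of Assumption 4, with identical clients and no dependence on $v$, on which it fails with probability at least $1/2$.*

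*(a) Fix $q,\gamma>0$. The hypernetwork has growth $(q,\gamma)$, and $N$ is at most the right side of (8) with a small constant $c_q$ in place of $C_q$. Failure means that no candidate has $\|\nabla_uf\|\le\varepsilon$.*

*(b) Fix $B\in[\Delta,\infty)$ and any embedding dimension. The hypernetwork is $h=\varphi z$ with large outer dimensions, and $N\le c'\varepsilon^{-8}/\log^4(1/\varepsilon)$, where $c'>0$ depends on $L_h,\Delta,\sigma_h,B$. Failure means that no admissible candidate has $\|\nabla_uf\|\le\varepsilon$.*

**Remark 3 (Scope of Optimality).** Part (a) matches (8) in $\gamma,L_h,\Delta,\sigma_h$ and $\varepsilon$. So the best worst-case rate for the squared unnormalized gradient is $T^{-1/(2+2q)}$, and the normalization in Theorem 2 cannot be dropped.

In (b), admissibility excludes the collapsed point $\varphi=z=0$, which is stationary for every loss. The points of Corollary 1 are admissible. For $q=2$ we prove optimality over the class, not for the particular two-layer architecture.

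## 5 Conclusion

With scaled and clipped local steps, hypernetwork aggregation converges for every $C^2$ hypernetwork under conditions on the losses alone. Under polynomial growth, its number of stochastic weight gradients is worst-case optimal for small $\varepsilon$.

This study is theoretical. It does not count the arithmetic needed to evaluate the scale, and it does not cover ReLU activations or independent initializations. We also do not claim that the lower-order network terms are optimal.

## References

Details of the entries marked † are given from memory. No proof depends on them.

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.
- A. Armacki, H. Cai, A. Sayed. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527, 2026.
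- Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.
- D. Davis, D. Drusvyatskiy, K. MacPhee. Stochastic model-based minimization under high-order growth. Preprint, 2018.†
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- A. Fazla et al. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.†
- D. Ha, A. Dai, Q. Le. Hypernetworks. arXiv:1609.09106, 2016.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- W. Li, Y. Peng, M. Du, F. Sun, X. Wang, L. Shen. Hypernetwork aggregation for decentralized personalized federated learning. *IJCAI*, 2025.
- L. Luo, X. Cui, T. Jia, C. Chen. Decentralized stochastic nonconvex optimization under the $(L_0,L_1)$-smoothness. arXiv:2509.08726, 2025.
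- S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. Preprint, 2025.†
- Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- K. Pillutla et al. Federated learning with partial model personalization. *ICML*, 2022.
- J. Qiu et al. A new kernel regularity condition for distributed mirror descent. Preprint, 2026.†
- A. Shamsian, A. Navon, E. Fetaya, G. Chechik. Personalized federated learning using hypernetworks. *ICML*, 2021.
- Y. Shi et al. Towards more suitable personalization in federated learning via decentralized partial model training. arXiv:2305.15157, 2023.
- T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.
- R. Wang, C. Liu, J. Lui. On the convergence of stochastic low-rank adaptation. Preprint, 2026.†
- G. Xiong, G. Yan, S. Wang, J. Li. DePRL: Achieving linear convergence speedup in personalized decentralized learning with shared representations. *AAAI*, 2024.
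- K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.
- Jingzhao Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.
- Junyu Zhang. Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction. Preprint, 2024.†

## Appendix

### A Proof of Theorem 1

Number all local steps consecutively. Step $k$ lies in round $t(k)$, updates block $b=b(k)$, and has weight $w_k=1/K_b$. The weights in a round sum to $3$, and those of the shared steps sum to $2$. Gossip does not change $\bar u$.

A subscript $k$ refers to the state before step $k$, and $\mathbb E_k$ conditions on the past. Write $|\cdot|_k$ and $|\cdot|_k^*$ for the norms at $\bar u_k$. Define
$$e_k^2=\frac1n\sum_i|u_{i,k}-\bar u_k|_k^2,\qquad\beta=\frac{s_\varphi^2+s_z^2+\delta^2}\tau.$$
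For a shared step put $g_k=|\nabla_bf(\bar u_k,V_k)|_k^*$. For a personal step put $g_k^2=\frac1{nL_v}\sum_i\|\nabla_vf_i(\bar u_k,v_{i,k})\|^2$.

Let $\iota_k$ indicate that $(\bar u_j,V_j)$ is admissible for all $j\le k$. For a sequence $x_k$, write
$$[x]=\frac1T\sum_kw_k\,\mathbb E[\iota_kx_k^2].$$

**Lemma 1 (Pathwise Agreement).** *Let $\rho<\infty$. At every step, $\max_i|u_{i,k}-\bar u_k|_k\le\rho/100$. At a shared step, each client's increment and the increment of $\bar u$ have $|\cdot|_k$-norm at most $w_k\rho/(1900m)$.*

*Proof.* Client $i$ moves by at most $\eta w_k\tau$ in its own norm. By (3), the first claim at step $k$ therefore implies the second. We prove the first by induction.

Let $t=t(k)$ and $t_0=\max\{t-m,0\}$. The shared steps from the start of round $t_0$ up to $k$ have total weight at most $4m$. By the induction hypothesis, the local norms of the increments in this window sum to at most $\rho/475$, for each client and for the mean. Chaining (3) shows that every norm $|\cdot|_j$ in the window is within a factor $1.01$ of $|\cdot|_k$.

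Stack the clients' parameters in $U$ and their increments in $Y_j$. Then
$$(I-\Pi)U_k=(W^{t-t_0}-\Pi)(I-\Pi)U^{t_0}+\sum_j(W^{t-t(j)}-\Pi)Y_j.$$
The first term vanishes if $t_0=0$. Otherwise $t-t_0=m$, and the absolute row sums of $W^m-\Pi$ are at most $\sqrt n\lambda^m\le1/4$. Those of any $W^j-\Pi$ are at most $2$. So each client's deviation is at most $1.01(\rho/400+2\rho/475)<\rho/100$. ∎

In particular, within one round $\bar u$ moves by less than $\rho$, and its norms agree within a factor $1.01$.

At a shared step, write the update as $u_i\leftarrow u_i-\eta w_ky_i$. Let $\bar y$ be the average of the $y_i$, and define the bias
$$d_k=|\mathbb E_k\bar y-M(\bar u_k)^{-1}\nabla_bf(\bar u_k,V_k)|_k.$$
At a personal step, let $d_k^2=\frac1{nL_v}\sum_i\|\nabla_vf_i(u_{i,k},v_{i,k})-\nabla_vf_i(\bar u_k,v_{i,k})\|^2$. Put $\nu_k=g_k+\delta+\ell e_k$.

**Lemma 2 (Bias and Variance).** *If $\iota_k=1$, then*
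$$d_k\le g_k/4+C(\Lambda e_k+\beta).\tag{9}$$
*At a shared step, also*
$$\mathbb E_k|y_i-\mathbb E_ky_i|_k^2\le2s_b^2,\qquad\frac1n\sum_i|\mathbb E_ky_i|_k^2\le4(\nu_k+\beta)^2.\tag{10}$$

*Proof.* At a personal step, Assumption 1 and Lemma 1 give $d_k\le\ell e_k$.

At a shared step let $\mu_i=\nabla_bf_i(u_{i,k},v_{i,k})$. By Assumptions 1 and 3, the root mean square of $|\mu_i|_k^*$ is at most $\nu_k$.

Work first in the client's dual norm. There clipping is the projection onto a ball, so it is nonexpansive and does not increase variance. Also $\|\mathrm{clip}(x)-x\|\le\|x\|^2/\tau$. Applying this to $\hat g$ and to $\hat g-\mu_i$ gives
$$\|\mathbb E_k\mathrm{clip}(\hat g)-\mu_i\|\le\frac{s_b^2+\|\mu_i\|^2}\tau,\qquad\|\mathbb E_k\mathrm{clip}(\hat g)\|\le\|\mu_i\|+\frac{s_b^2}\tau.$$
Passing to the norms at $\bar u_k$ costs factors of $e^{1/100}$. This proves (10).

By (3) and $e^{2r}-1\le7r$ on $[0,1]$,
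$$|(M(u_{i,k})^{-1}-M(\bar u_k)^{-1})\mu_i|_k\le\frac7\rho\,|u_{i,k}-\bar u_k|_k\,|\mu_i|_k^*.$$
Add the errors from the evaluation point, the scale and the clipping. By Cauchy–Schwarz,
$$d_k\le\ell e_k+\frac{7e_k\nu_k}\rho+\frac{2(s_b^2+\nu_k^2)}\tau.$$
Only the first term is present if $\rho=\infty$. Otherwise $e_k\le\rho/100$ and $g_k\le G$, and for small $c$ the step-size condition gives $\tau\ge60\max\{G,\ell\rho\}$. The second term is then at most $0.07g_k+C\Lambda e_k$. The third is at most $0.1g_k+\ell e_k+6\beta$. ∎

**Descent.** Let $f_k=f(\bar u_k,V_k)$ and suppose $\iota_k=1$. A shared step moves $\bar u$ in one block by less than $\rho$. Assumption 1 thus gives the quadratic upper bound with constant $1$ in $|\cdot|_k$. The same bound holds client by client at a personal step.

Use $\eta w_k\le1$ and the identity $-\langle x,y\rangle+\frac12|y|^2=-\frac12|x|^2+\frac12|y-x|^2$. By independence, the variance of $\bar y$ is at most $2s_b^2/n$. Together with (9), this gives
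$$\mathbb E_kf_{k+1}\le f_k-\frac{\eta w_k}4g_k^2+C\eta w_k(\Lambda^2e_k^2+\beta^2)+\eta^2w_k^2\zeta_k,\tag{11}$$
where $\zeta_k=s_b^2/n$ for shared steps and $\zeta_k=s_v^2$ for personal steps. Over one round, $\sum_k w_k^2\zeta_k=S$.

**Consensus.** Personal steps leave $e_k$ unchanged. At a shared step with $\iota_k=1$, use (10), the fact that subtracting the client average is an orthogonal projection, and Young's inequality with parameter $pw_k/4$. By Lemma 1, passing to the norm at $\bar u_{k+1}$ multiplies squared norms by at most $e^{pw_k/4}$. Before any gossip, therefore,
$$\mathbb E_ke_{k+1}^2\le e^{pw_k/2}e_k^2+C\eta^2\Big(\frac{w_k}p(\nu_k+\beta)^2+w_k^2s_b^2\Big).\tag{12}$$
Since $f\ge F^*$, induction on (11) and (12) shows that $\mathbb E[\iota_kg_k^2]$ and $\mathbb E[\iota_ke_k^2]$ are finite.

Gossip multiplies the squared disagreement by at most $\lambda^2\le e^{-2p}$. The net factor per round is thus at most $e^{-p}$. Unrolling (12), using $\iota_{k+1}\le\iota_k$ and summing the geometric series gives
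$$[e]\le C\eta^2\Big(\frac{[g]+\delta^2+\ell^2[e]+\beta^2}{p^2}+\frac{S_u}p\Big).\tag{13}$$

**Combining the estimates.** Let $f_{\rm stop}$ be the value at the first inadmissible state, or at the final state if there is none. Multiply (11) by $\iota_k$ and sum:
$$\mathbb E(f_{\rm stop}-F^*)+\frac{\eta T}4[g]\le\Delta+C\eta T(\Lambda^2[e]+\beta^2)+\eta^2TS.\tag{14}$$
We have $\eta\Lambda/p\le c$ and $\beta^2\le C\eta^2D^2$. For small $c$, (13) gives $\Lambda^2[e]\le Cc^2[g]+C\eta^2D^2$. Insert this into (14), absorb the $[g]$ term, and use (9):
$$[g]+[d]+\Lambda^2[e]\le CA,\qquad\mathbb E(f_{\rm stop}-F^*)\le C\eta TA.\tag{15}$$
Markov's inequality gives the bound on $\mathbb P(\Omega^c)$.

**Passing to $\mathcal G^t$.** For a step $k$ in round $t$, put
$$x_k^2=\|\bar u_k-\bar u^t\|_{\bar u^t}^2+\frac{L_v}n\sum_i\|v_{i,k}-v_i^t\|^2.$$
This norm is known at the start of the round. Multiply each increment by its indicator $\iota_j$, and split it into its conditional mean and a martingale difference. Cauchy–Schwarz and orthogonality give
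$$\mathbb E[\iota_kx_k^2]\le C\eta^2\Big(\sum_{j:\,t(j)=t}w_j\,\mathbb E[\iota_j(g_j+d_j)^2]+S\Big).$$
Hence $[x]\le C\eta^2(A+S)$.

On $\Omega$, Assumption 1 bounds the block-$b(k)$ part of $\mathcal G^t$ by $C(g_k^2+\ell^2e_k^2+\ell^2x_k^2)$. Average this with the weights $w_k$. Since $\eta\ell^2\le1$,
$$\frac1T\sum_t\mathbb E[\mathbf 1_\Omega\mathcal G^t]\le C\big(A+\ell^2\eta^2(A+S)\big)\le CA.$$
Finally, (4) gives $A\le3\Delta/(\eta T)$. This yields (5) and $\mathbb P(\Omega^c)\le C\Delta/B$. ∎

### B Proof of Theorem 2

By its definition, $1/\kappa$ is $(\sqrt{L_h}/Q)$-Lipschitz and $\kappa^2\ge Q\|\nabla^2h\|$. Write
$$\langle y\rangle_u=\tfrac14\|y\|_u=\big(L_h\|J_\varphi y_\varphi\|^2+L_h\|J_zy_z\|^2+\kappa(u)^2\|y\|^2\big)^{1/2}.$$

Fix $u$, and let $\kappa=\kappa(u)$. Take $\|a\|_u\le\rho$ and put
$$\xi=\sqrt{L_h}\,\langle a\rangle_u/Q=\|a\|_u/(8\rho)\le1/8.$$
For $u'$ on the segment from $u$ to $u+a$, we have $|\kappa/\kappa(u')-1|\le\xi$. So $\|\nabla^2h\|\le2\kappa^2/Q$ on the segment, and
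$$|\kappa(u')-\kappa|\le2\xi\kappa,\qquad\|J(u')-J(u)\|\le\frac{2\kappa\langle a\rangle_u}Q=\frac{2\kappa\xi}{\sqrt{L_h}}.\tag{16}$$

**Radius.** By (16) and the triangle inequality,
$$|\langle y\rangle_{u+a}-\langle y\rangle_u|\le4\xi\kappa\|y\|\le4\xi\langle y\rangle_u.$$
Since $1-4\xi\ge e^{-8\xi}$ for $\xi\le1/8$, this proves (3).

**Smoothness.** We have $\|J(u)y\|\le\sqrt{2/L_h}\,\langle y\rangle_u$. By (16), $\|J(u')y\|\le2\langle y\rangle_u/\sqrt{L_h}$ along the segment. With $\theta=h(u)$ and $\theta'=h(u+a)$, it follows that $\|\theta'-\theta\|\le2\langle a\rangle_u/\sqrt{L_h}$.

At an admissible point, suppressing $v_i$,
$$\begin{aligned}y^\top(\nabla_uf_i(u+a)-\nabla_uf_i(u))&=(J(u+a)y)^\top(\nabla_\theta F_i(\theta')-\nabla_\theta F_i(\theta))\\&\quad+((J(u+a)-J(u))y)^\top\nabla_\theta F_i(\theta)\\&\le(4+2)\langle a\rangle_u\langle y\rangle_u\le\|a\|_u\|y\|_u.\end{aligned}$$
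The change in $\nabla_vf_i$ has dual norm at most $\chi\sqrt{L_h}\|\theta'-\theta\|\le\chi\|a\|_u$. So Assumption 1 holds with $\ell=1+\chi$.

**Variance and diversity.** By duality, $\|J(u)^\top x\|_u^*\le\|x\|/\sqrt{L_h}$. Apply this to the noise, to $\nabla_\theta F_i-\nabla_\theta F$, and to $\nabla_\theta F$. This gives Assumptions 2 and 3.

**Isotropic version.** Replacing $M$ by $\|M\|I$ increases primal norms and decreases dual norms, so Assumptions 1–3 persist. Condition (3) for $M$ gives $e^{-2r}\le\|M(u')\|/\|M(u)\|\le e^{2r}$, and the new value of $r$ is no smaller than the old one. So the radius persists too. ∎

### C Proofs of Theorem 3 and Corollary 1

Under (4), $TA\le3\Delta/\eta$. By Theorem 1 and Markov's inequality, for large $C_0$ the following holds with probability at least $7/8$:
$$\Omega\text{ occurs and }\sum_{t<T}\mathcal G^t\le C_1\Delta/\eta.\tag{17}$$

Put $\Theta_t=\sum_{j\le t}1/\mathcal L(\bar u^j)$ and $\Theta^*=C_1\Delta/(\eta\varepsilon^2)$. Multiply the increment of $\bar u$ at step $k$ by $\iota_k\mathbf 1\{\Theta_{t(k)}\le\Theta^*\}$, which is known before that step. Split the result into its conditional mean and a martingale difference.

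Euclidean lengths are at most $2|\cdot|_k/\sqrt{\mathcal L(\bar u^{t(k)})}$. By Cauchy–Schwarz and (15), the total length of the conditional means has second moment at most
$$C\eta^2\Theta^*\,T([g]+[d])\le C\Delta^2/\varepsilon^2.$$
The martingale has variance at most $C\eta^2S\Theta^*\le C\Delta^2/\varepsilon^2$, because $\eta S\le\Delta/(\eta T)\le\Delta$. By the inequalities of Doob and Markov, with probability at least $7/8$ all partial sums of the modified increments have length at most $R$.

Suppose that this event and (17) both occur, and that $\mathcal E^t>\varepsilon^2$ for all $t$. Since $\mathcal L\ge L_v$, we have $\mathcal G^t\ge\mathcal E^t/\mathcal L(\bar u^t)$. Then (17) gives $\Theta_{T-1}<\Theta^*$. No increment was modified, so every $\bar u^t$ is within $R$ of $u^0$. Hence
$$T/\mathcal L_R\le\Theta_{T-1}<C_1\Delta/(\eta\varepsilon^2).$$
This contradicts the hypothesis once $C_0\ge C_1$, and proves Theorem 3. ∎

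For the corollary, (6), (7) and the growth bounds give $\mathcal L_R\le17L_h\gamma^2R^{2q}$ for large $R$. Also $0<S\le3\sigma_h^2/(nKL_h)$. For large $T$, (4) equals $\sqrt{\Delta/(ST)}$ and $\eta T\ge1$. So for small $\varepsilon$ it suffices to take
$$T=\big\lceil C_0^2\,\Delta S\,(17L_h\gamma^2R^{2q})^2/\varepsilon^4\big\rceil,$$
which gives (8). ∎

### D Proof of Theorem 4

We use Theorem 3 of Arjevani et al. [2023], in the form established by its proof in their Section 4.

**Fact.** *Let $L,\Delta',\sigma>0$ and $0<\varepsilon'\le c\min\{\sigma,\sqrt{L\Delta'}\}$. There are a dimension $d$ and a distribution over $L$-smooth functions $H:\mathbb R^d\to\mathbb R$ with $H(0)-\inf H\le\Delta'$, equipped with unbiased gradient oracles of variance at most $\sigma^2$, such that the following holds. For every randomized algorithm, with probability at least $1/2$, each of its first $cL\Delta'\sigma^2/\varepsilon'^4$ queries has $\|\nabla H\|>\varepsilon'$.*

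Each of their functions is the sum of $cL\|y\|^2$ and a $C\sqrt{L\Delta'}$-Lipschitz function. Consequently,
$$\|y\|\le C\big(\sqrt{\Delta'/L}+\|\nabla H(y)\|/L\big).\tag{18}$$

In both parts below, a call to the loss is simulated by at most two calls to $H$. Each candidate yields at most two further points, which we also query. An $N$-call algorithm thus becomes an algorithm for $H$ with at most $4N$ queries. It suffices to show that a successful candidate yields a point with $\|\nabla H\|\le\varepsilon'$. Averaging over $H$ then gives a fixed hard instance.

**Part (a).** Let $\varphi\in\mathbb R^d$, $z\in\mathbb R$, $u^0=0$ and $\omega=(1+\|u\|^2)^{1/2}$. Define
$$h(\varphi,z)=\gamma_0\,(z,\ \omega^q\varphi).$$
Its first and second derivatives are at most $C_q\gamma_0\omega^q$ and $C_q\gamma_0\omega^{q-1}$. So it has growth $(q,\gamma)$ for $\gamma_0=c_q\gamma$.

Give every client the loss $\psi(\theta_0)+H(y)$, where $H$ has parameters $(L_h,\Delta/2,\sigma_h)$. Put $g=(2+q)\varepsilon/\gamma_0$ and $\theta^*=\Delta/(2g)$. Let $\psi'(\theta_0)$ be $L_h(\theta_0-\theta^*)$ truncated to $[-g,g]$. Then $\psi(0)-\min\psi\le\Delta/2$, so Assumption 4 holds with initial gap at most $\Delta$.

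The gradients are
$$\nabla_\varphi f=\gamma_0\omega^q\Big(I+\frac{q\varphi\varphi^\top}{\omega^2}\Big)\nabla H,\qquad\partial_zf=\gamma_0\psi'(\gamma_0z)+q\gamma_0\omega^{q-2}z\,\varphi^\top\nabla H.$$
Suppose $\|\nabla_uf\|\le\varepsilon$. The first formula gives $\gamma_0\omega^q\|\nabla H\|\le\varepsilon$. The second then gives $\gamma_0|\psi'|\le(1+q)\varepsilon<\gamma_0g$.

Therefore $\gamma_0z\ge\theta^*-g/L_h\ge\theta^*/2$ for small $\varepsilon$. It follows that $\omega\ge z\ge\Delta/(4(2+q)\varepsilon)$, and so
$$\|\nabla H\|\le\varepsilon':=\frac\varepsilon{\gamma_0}\Big(\frac{4(2+q)\varepsilon}\Delta\Big)^q.$$
The Fact with this $\varepsilon'$ proves (a).

**Part (b).** Let $\varphi$ have rows $\varphi_0,\dots,\varphi_d$ and let $z$ have columns $z_0,\dots,z_d$, so that $\theta_{ab}=\langle\varphi_a,z_b\rangle$. Put $y=(\theta_{a0})_{a\ge1}$ and $y'=(\theta_{0a})_{a\ge1}$. Use the loss
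$$\psi(\theta_{00})+H(y)+H(y'),$$
where $H$ has parameters $(L_h,\Delta/4,\sigma_h/\sqrt2)$.

To define $\psi$, let $s=\varepsilon^{-2}$, $\mu=\Delta/(2\log s+1)$ and $x_0=1+2\sqrt{B/L_h}$. Let $\pi(x)$ equal $1$ for $x\le1$ and $1/x$ on $[1,s]$. Let it decrease linearly to $0$ on $[s,2s]$ and vanish afterwards. Set
$$\psi(x)=\frac{L_h}4(x_0-x)_+^2+\mu\int_x^\infty\pi(x')\,dx'.$$
For small $\varepsilon$, $\psi$ is $L_h$-smooth, with $\inf\psi=0$ and $\psi(x_0)\le\Delta/2$. Also $-x\psi'(x)\ge\mu$ on $[1,s]$.

Start with $\varphi_0$ and $z_0$ equal to the same vector of length $\sqrt{x_0}$, and all other entries zero. With $F^*=2\inf H$, Assumption 4 holds and the initial gap is at most $\Delta$.

Consider an admissible candidate with $\|\nabla_uf\|\le\varepsilon$. Admissibility gives $\psi(\theta_{00})\le B$, so $\theta_{00}\ge1$. The gradients in the rows and columns of index at least $1$ give
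$$\|\nabla H(y)\|\,\|z_0\|\le\varepsilon,\qquad\|\nabla H(y')\|\,\|\varphi_0\|\le\varepsilon.\tag{19}$$

Let $r=\max\{\|\varphi_0\|,\|z_0\|\}$. We claim that $r\ge\mu/(C'\varepsilon)$, where $C'\ge1$ depends only on $L_h$ and $\Delta$. This is clear if $r>1/\varepsilon$, because $\mu\le1$ for small $\varepsilon$.

Otherwise $1\le\theta_{00}\le r^2\le s$. Since $\|\varphi_0\|\|z_0\|\ge1$, (19) gives $\|\nabla H(y')\|\le\varepsilon r\le1$. By (18), $\|y'\|$ is then bounded in terms of $L_h$ and $\Delta$. Now use the identity
$$\langle\varphi_0,\nabla_{\varphi_0}f\rangle=\theta_{00}\psi'(\theta_{00})+\langle y',\nabla H(y')\rangle.$$
It yields $\mu\le\varepsilon r+\|y'\|\,\varepsilon r\le C'\varepsilon r$, which proves the claim.

By (19), one of $y,y'$ satisfies
$$\|\nabla H\|\le\varepsilon/r\le\varepsilon':=C'\varepsilon^2/\mu=O\big(\varepsilon^2\log(1/\varepsilon)\big).$$
The Fact with this $\varepsilon'$ proves (b). ∎
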